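# A SHORT PROOF OF NATURAL-GRADIENT CALIBRATION FOR MULTI-TURN ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-turn on-policy distillation must decide how strongly to follow the teacher at each turn. The calibration theorem behind TACT says that the best weight is the covariance of the distillation signal with the return over the variance of the signal, that the reward and divergence of an update separate over turns, and that the positive parts of these weights are optimal in a trust region. Its original proof follows the effect of each turn on later states, using the performance difference identity and a coupling of two rollouts. We give a proof that stays under the student's rollout law. The likelihood ratio of the update differs from its linear part by the difference of two nonnegative variables with the same mean, and this bounds the reward remainder in one line. The whole proof uses the tower property, Cauchy–Schwarz, and the exponential series. It allows twice the original step, reduces the explicit reward remainder by a factor of at least twenty, and bounds that remainder by twice the trust-region radius at every horizon.

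## 1 INTRODUCTION

In on-policy distillation, a student generates rollouts and a teacher scores their tokens (Agarwal et al., 2024; Gu et al., 2024). An agent acts over several turns, and each turn can receive its own weight. Anonymous (2027), the *source* below, derives these weights from the reward and builds the method TACT on them. Its main theorem consists of its Lemma 1 and Propositions 1 and 2: a projection formula, a separation over turns, and optimality in a trust region. We prove all three under the same numbers.

The difficulty lies in the separation of the reward, because changing one turn changes the states of all later turns. The source expands each block distribution and adds the expansions with the performance difference identity. The result is an expectation under the updated policy, which a maximal coupling then brings back to the student.

We avoid both passages. The likelihood ratio of a whole rollout is $e^h$ with $h=X-C$, where $X$ is the centered weighted signal and $C\ge0$ is the sum of the log-normalizers. Then

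$$e^h-1-X=(e^h-1-h)-C. \tag{1}$$

The left side has mean zero, so the two nonnegative terms on the right have the same mean. After multiplication by a return in $[0,1]$, each has a mean between $0$ and $\mathrm E[C]$. The reward therefore differs from its linearization by at most $\mathrm E[C]$, which is second order in the step.

- We prove the calibration theorem without the performance difference identity, coupling, total variation, derivatives along the update, or Lagrange multipliers.
- We obtain explicit remainders for both expansions, and the reward remainder depends only on the divergence of the update.
- We also give a short proof of the source's finite-sample guarantee, without its condition on the sample size.

## 2 RELATED WORK

**Weights for distillation.** The theorem and its setting belong to the source, whose proof is the only earlier one known to us. Our proof of Lemma 1 condenses its martingale calculation. At a single prefix, Xu et al. (2026) express the derivative of the reward as a covariance with the log-ratio, and Sadagopan et al. (2026) derive the variance of the log-ratio from a local trust region.

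**Natural gradients.** The link between natural gradients and least squares is due to Kakade (2001), and Bagnell & Schneider (2003) place the Fisher metric on whole trajectories. Differentiating the trajectory law, as in Williams (1992), gives the leading terms of Proposition 1. Its Taylor remainders are expectations under intermediate policies and need a further estimate, whereas Eq. (1) gives the leading term and the remainder together. Our divergence estimate is the classical second-order expansion with a constant supplied, and the use of Cauchy–Schwarz in Proposition 2 is standard.

**Bounds on policy improvement.** The source follows Kakade & Langford (2002) and Schulman et al. (2015). Li et al. (2025) and Qi et al. (2026) improve the horizon dependence of such bounds by controlling shifts in the laws of prefixes or continuations. Closest to our argument is the inequality $\rho\ge1+\log\rho$ for the trajectory likelihood ratio, which underlies expectation-maximization methods (Dayan & Hinton, 1997; Le Roux, 2016; Ghosh et al., 2020). Vaswani et al. (2022) and Gurucharan et al. (2027) prove related one-sided bounds with a KL penalty in discounted problems. The variable $\rho-1-\log\rho$ is also a familiar KL estimator (Schulman, 2020). Our reward bound amounts to using this known inequality for both $R$ and $1-R$. What we add is the observation that, with the sign of $C$, it replaces the source's entire analysis of the moved states.

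## 3 CALIBRATION UNDER THE STUDENT'S ROLLOUT LAW

### 3.1 Rollouts and the Centered Signal

A rollout $\tau$ has at most $M$ turns and a return $R(\tau)\in[0,1]$. The state $s_m$ is the complete history before turn $m$. The student samples a block of tokens $a_m\sim\pi_\theta(\cdot\mid s_m)$, and the environment responds through a fixed kernel. We write $P$ and $\mathrm E$ for the student's rollout law and its expectation, and $\eta(\pi)$ for the expected return of a policy.

Let $y_t$ be a token of the block and $c_t$ the complete history before it. The teacher $\pi_T$ is positive wherever the student is. Define

$$\ell_t=\log\frac{\pi_T(y_t\mid c_t)}{\pi_\theta(y_t\mid c_t)},\qquad d_t=\ell_t-\mathrm E[\ell_t\mid c_t],\qquad \tilde\ell_m=\sum_{t\in a_m}d_t .$$

This is the source's signal, since $-\mathrm E[\ell_t\mid c_t]$ is the student–teacher divergence at $c_t$. The token advantage is $A_t=\mathrm E[R\mid c_t,y_t]-\mathrm E[R\mid c_t]$. Finished blocks and rollouts are padded with zero terms.

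As in the source's proofs, the centered signal satisfies $|\tilde\ell_m|\le L$. Appendix D treats a clip that disturbs the centering. We take $\mathrm E[\sum_t d_t^2\mid s_m]$ to be finite, as the least-squares problem below presupposes. This is automatic for a finite vocabulary and a cap on block length.

### 3.2 The Weight of One Turn

The gain, the variance, and the calibrated weight are the following functions of $s_m$, with $0/0=0$:

$$g_m=\mathrm E[\tilde\ell_mR\mid s_m],\qquad V_m=\mathrm E[\tilde\ell_m^2\mid s_m],\qquad w_m^\star=g_m/V_m .$$

**Lemma 1** (Projection)**.** *We have $V_m\le L^2$ and $|g_m|\le\frac12\sqrt{V_m}$. The weight $w_m^\star$ minimizes $\mathrm E[\sum_t(A_t-wd_t)^2\mid s_m]$, uniquely if $V_m>0$, and leaves a residual orthogonal to the signal. It is also the projection coefficient of the block advantage $\mathrm E[R\mid s_m,a_m]-\mathrm E[R\mid s_m]$ onto $\tilde\ell_m$ in the Fisher inner product $\mathrm E[ff'\mid s_m]$ of centered functions of the block.*

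Appendix B proves the lemma by expanding the square.

### 3.3 The Joint Update in the Trust Region

A profile $\boldsymbol w$ assigns a real weight $w_m=w_m(s_m)$ to every state. The update with step $\alpha>0$ is

$$\pi'(a\mid s_m)=\pi_\theta(a\mid s_m)\,\frac{e^{\alpha w_m\tilde\ell_m(a)}}{\mathrm E[e^{\alpha w_m\tilde\ell_m}\mid s_m]}, \tag{2}$$

and its rollout law is $P'$. Put

$$G(\boldsymbol w)=\mathrm E\Big[\sum_mw_mg_m\Big],\qquad \langle\boldsymbol v,\boldsymbol w\rangle=\mathrm E\Big[\sum_mv_mw_mV_m\Big],\qquad \|\boldsymbol w\|^2=\langle\boldsymbol w,\boldsymbol w\rangle .$$

**Proposition 1** (Separation with explicit remainders)**.** *Suppose that $\alpha|w_m|L\le1$ at every state, and let $B=L\sup_\tau\sum_m|w_m|$. Then*

$$\big|\eta(\pi')-\eta(\pi_\theta)-\alpha G(\boldsymbol w)\big|\le\mathrm{KL}(P\,\|\,P')\le\alpha^2\|\boldsymbol w\|^2, \tag{3}$$

$$\big|\mathrm{KL}(P'\,\|\,P)-\tfrac12\alpha^2\|\boldsymbol w\|^2\big|\le4\alpha^3B^3. \tag{4}$$

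*The Fisher information at the student is diagonal in the turn coordinates.*

The source assumes $\alpha|w_m|L\le\frac12$ and states the remainders as $O(\alpha^2)$ and $O(\alpha^3)$. Appendix C derives Eq. (3) from Eq. (1), and Eq. (4) from the exponential series.

**Proposition 2** (Optimal profile)**.** *Let $\Delta>0$ and $u_m=\max\{w_m^\star,0\}$. Over the profiles $\boldsymbol w\ge0$ with $\frac12\alpha^2\|\boldsymbol w\|^2\le\Delta$, the maximum of the first-order reward $\alpha G(\boldsymbol w)$ is $\sqrt{2\Delta}\,\|\boldsymbol u\|$. If some gain is positive with positive probability, the maximum is attained at*

$$\boldsymbol w=\frac{\sqrt{2\Delta}}{\alpha\|\boldsymbol u\|}\,\boldsymbol u .$$

*Otherwise it is attained at zero.*

The proof, also in Appendix C, is one application of Cauchy–Schwarz. Table 1 compares the two proofs of the theorem.

Table 1: Ingredients of the two proofs.

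| Part | Source | This paper |
|---|---|---|
| Projection | Tower property | The same |
| Reward | Expansion of each block ratio, performance difference identity, total-variation bound, maximal coupling, union bound | Eq. (1) and $1+x\le e^x\le1+x+x^2$ on $[-1,1]$ |
| Divergence | Exponential-family identities, orthogonality, a quoted Fisher expansion | Orthogonality and one scalar series |
| Optimum | Karush–Kuhn–Tucker conditions | Cauchy–Schwarz |

The shorter argument also gives more. The source's remainder leads it to require a smaller step for longer rollouts. By Eq. (3), an admissible update in the trust region has reward remainder at most $2\Delta$, whatever $M$ is. For calibrated weights, a fixed scale suffices.

**Corollary 1** (Improvement at every horizon)**.** *For $0<c<1$, $\alpha=1$, and $w_m=\min\{cu_m,1/(2L)\}$,*

$$\eta(\pi')-\eta(\pi_\theta)\ge(1-c)\,G(\boldsymbol w)\ge0 .$$

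Appendix D proves the corollary, compares the remainders, and shows that the first inequality of Eq. (3) is sharp.

## 4 CALIBRATION FROM A FINITE BATCH

The source supplements its theorem with a guarantee for estimated weights. Partition the states into $K$ classes, let $k(m)$ be the class of $s_m$, and let the baseline $b_m\in[0,1]$ be a fixed function of $s_m$. For one rollout put

$$T_k=\sum_{k(m)=k}\tilde\ell_m(R-b_m),\qquad S_k=\sum_{k(m)=k}\tilde\ell_m^2 .$$

Write $\bar g_k,\bar V_k$ for their expectations and $\hat g_k,\hat V_k$ for their averages over $N$ independent rollouts. For a floor $\epsilon>0$, the executed classes are $\mathcal K=\{k:\hat V_k\ge\epsilon,\ \hat g_k>0\}$, with weights $\hat w_k=\hat g_k/\hat V_k$.

**Proposition 3** (Estimated weights)**.** *For every $N\ge1$, $c>0$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$c\sum_{k\in\mathcal K}\hat w_k\bar g_k\ \ge\ c\sum_{k\in\mathcal K}\frac{\bar g_k^2}{\bar V_k}-c\,|\mathcal K|\,\frac{M^{3/2}L^2}{\epsilon}\sqrt{\frac{\log(K/\delta)}{N}} . \tag{5}$$

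Appendix E controls one centered average per class, where the source controls the numerator and denominator separately.

## 5 CONCLUSION

The calibration theorem follows from three moments of the weighted signal and the fact that a likelihood ratio has mean one. The nonnegative normalizer bounds the whole nonlinear effect of the update on the reward, including the change in later states. This removes the longest part of the original argument and improves its bound.

## AI USE STATEMENT

An AI model wrote this paper. The proofs have not been checked by a proof assistant.

# Appendix

Appendices B and C contain the complete proof of the main theorem.

## A Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $P,\ P'$ | student and updated rollout laws | $\mathrm E$ | expectation under $P$ |
| $d_t,\ \tilde\ell_m$ | token and turn signals | $g_m,\ V_m$ | gain and variance |
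| $w_m^\star,\ u_m$ | calibrated weight, its positive part | $G$ | first-order reward per unit step |
| $X,\ C$ | weighted signal, total log-normalizer | $h$ | log-likelihood ratio |

## B Projection and Moments of the Signal

**Orthogonality.** If $Y$ has mean zero given a history and $H$ is a function of that history, then $YH$ has mean zero given that history or any earlier one, by the tower property. Since $\mathrm E[d_t\mid c_t]=0$, the term $d_t$ is thus orthogonal to every earlier term and to $\mathrm E[R\mid c_t]$. The second fact gives $\mathrm E[d_tA_t\mid s_m]=\mathrm E[d_tR\mid s_m]$, because $d_t$ is a function of $(c_t,y_t)$. Summing over the block,

$$\mathrm E[\tilde\ell_m\mid s_m]=0,\qquad \mathrm E\Big[\sum_td_t^2\,\Big|\,s_m\Big]=V_m,\qquad \mathrm E\Big[\sum_td_tA_t\,\Big|\,s_m\Big]=g_m . \tag{6}$$

The $A_t$ are orthogonal for the same reason, and their partial sums telescope to values in $[-1,1]$, so $\mathrm E[\sum_tA_t^2\mid s_m]\le1$. For unbounded block lengths, the orthogonal series converge in $L^2$, which justifies the summation.

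**Proof of Lemma 1.** The bound $V_m\le L^2$ is immediate, and Cauchy–Schwarz gives

$$|g_m|=\big|\mathrm E[\tilde\ell_m(R-\tfrac12)\mid s_m]\big|\le\tfrac12\sqrt{V_m}.$$

In particular, $g_m=w_m^\star V_m$ even when $V_m=0$. By Eq. (6), the objective is a constant plus $V_m(w-w_m^\star)^2$, and the residual $A_t-w_m^\star d_t$ has inner product $g_m-w_m^\star V_m=0$ with the signal. Finally, $\tilde\ell_m$ is a centered function of $(s_m,a_m)$, so its inner product with the block advantage is $g_m$, while its squared length is $V_m$. □

**Moments.** For a bounded profile let $X=\alpha\sum_mw_m\tilde\ell_m$. The $m$-th summand has mean zero given $s_m$, and all earlier summands are functions of $s_m$. The summands are therefore orthogonal, and conditioning each term on its state gives

$$\mathrm E[X]=0,\qquad \mathrm E[XR]=\alpha G(\boldsymbol w),\qquad \mathrm E[X^2]=\alpha^2\|\boldsymbol w\|^2 . \tag{7}$$

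## C Reward, Divergence, and the Optimal Profile

**Likelihood ratio.** The two rollout laws share the task distribution and the environment kernel. Multiplying Eq. (2) over the turns gives

$$\frac{dP'}{dP}=e^h,\qquad h=X-C,\qquad C=\sum_m\log\mathrm E[e^{\alpha w_m\tilde\ell_m}\mid s_m].$$

Since $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, the $m$-th conditional expectation lies in $[1,\,1+\alpha^2w_m^2V_m]$. Hence

$$0\le C\le\alpha^2\sum_mw_m^2V_m . \tag{8}$$

**Reward.** Let $U=e^h-1-h\ge0$. From $\mathrm E[e^h]=1$ and $\mathrm E[X]=0$ we get

$$\mathrm E[U]=\mathrm E[C]=-\mathrm E[h]=\mathrm{KL}(P\,\|\,P').$$

By Eqs. (7) and (1),

$$\eta(\pi')-\eta(\pi_\theta)-\alpha G(\boldsymbol w)=\mathrm E[R(e^h-1-X)]=\mathrm E[RU]-\mathrm E[RC].$$

Both terms on the right lie in $[0,\mathrm E[C]]$, and $\mathrm E[C]\le\alpha^2\|\boldsymbol w\|^2$ by Eq. (8). This proves Eq. (3).

**Divergence.** Put $\lambda=\alpha B$. Then $|X|\le\lambda$, and $0\le C\le\lambda^2$ by Eq. (8). Since $\mathrm E[e^h]=1$,

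$$\mathrm{KL}(P'\,\|\,P)=\mathrm E[\phi(h)],\qquad \phi(h)=he^h-e^h+1=\frac{h^2}{2}+\sum_{n\ge3}\frac{n-1}{n!}\,h^n .$$

The coefficients of the last sum are positive and add up to $\phi(1)-\frac12=\frac12$. If $\lambda\le\frac12$, then $|h|\le\frac32\lambda<1$, and

$$\big|\phi(h)-\tfrac12X^2\big|\le\tfrac12|h|^3+\tfrac12C\,|h+X|\le\big(\tfrac{27}{16}+\tfrac54\big)\lambda^3\le4\lambda^3 .$$

Taking expectations and using Eq. (7) proves Eq. (4). If $\lambda>\frac12$, then $\mathrm{KL}(P'\,\|\,P)\le\sup h\le\lambda$ and $\frac12\mathrm E[X^2]\le\frac12\lambda^2$. Both quantities lie in $[0,4\lambda^3]$, so Eq. (4) holds again.

By Eq. (8), the linear part of $h$ in the weights is $X$. The score of turn $m$ is therefore $\tilde\ell_m$, and the orthogonality of these scores makes the Fisher information diagonal. This completes Proposition 1. □

**Proof of Proposition 2.** Lemma 1 gives $\|\boldsymbol w^\star\|^2\le M/4<\infty$ and $G(\boldsymbol w)=\langle\boldsymbol w,\boldsymbol w^\star\rangle$. For every feasible profile,

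$$\alpha G(\boldsymbol w)\le\alpha\langle\boldsymbol w,\boldsymbol u\rangle\le\alpha\|\boldsymbol w\|\,\|\boldsymbol u\|\le\sqrt{2\Delta}\,\|\boldsymbol u\| .$$

Some gain is positive with positive probability exactly when $\|\boldsymbol u\|>0$. In that case the stated multiple of $\boldsymbol u$ gives equality throughout, because $u_mw_m^\star=u_m^2$. Otherwise the zero profile attains the bound. □

## D Strength of the Bounds

**Comparison with the source.** For nonnegative weights, Appendix C of the source bounds the reward remainder by

$$\alpha^2\Big[LWD+10L^2(2+\alpha LW)\sum_mw_m^2\Big],\qquad W=\sum_mw_m,\quad D=\tfrac12\sum_mw_m\mathrm E\big[\sqrt{V_m}\big],$$

where we read a state-dependent weight as its supremum. This is at least $20\alpha^2L^2\sum_mw_m^2$, and hence at least twenty times the right side of Eq. (3).

**Sharpness.** Take one turn with one token $y\in\{0,1\}$ and $R=y$. Let the student choose $1$ with probability $p$, and let the teacher's odds be $e$ times the student's. Then $\tilde\ell_1=y-p$, and $L=1$ is valid. At $x=\alpha w_1=\frac12$, the reward remainder and $\mathrm{KL}(P\,\|\,P')$ are

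$$\frac{pe^x}{1+p(e^x-1)}-p-xp(1-p)\qquad\text{and}\qquad\log\big(1+p(e^x-1)\big)-xp .$$

Both equal $p(e^x-1-x)+O(p^2)$, so their ratio tends to one as $p\to0$.

**Proof of Corollary 1.** We have $0\le\boldsymbol w\le c\boldsymbol u$, and $w_m$ vanishes wherever $u_m\ne w_m^\star$. Thus $\|\boldsymbol w\|^2\le c\langle\boldsymbol w,\boldsymbol u\rangle=cG(\boldsymbol w)$, and Eq. (3) gives the claim. □

**Clipped signals.** The proofs of Propositions 1 and 2 apply to any bounded, conditionally centered function of the block. Suppose that clipping produces a signal in $[-L,L]$ with nonzero conditional mean. Subtracting that mean leaves Eq. (2) unchanged and gives a centered signal bounded by $2L$. The source's condition $\alpha|w_m|L\le\frac12$ is then exactly our condition for this signal. Both propositions follow, with $2L$ in place of $L$ and with $g_m,V_m$ the conditional covariance and variance. Some centering is necessary, since a nonzero constant signal has positive second moment and does not move the policy.

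## E Class Weights and Their Estimates

**Class weights.** The baseline is orthogonal to the signal, so $\bar g_k=G(\boldsymbol 1_k)$ and $\bar V_k=\|\boldsymbol 1_k\|^2$, where $\boldsymbol 1_k$ is the indicator profile of class $k$. Apply Eq. (7) to this profile with $\alpha=1$. Cauchy–Schwarz gives

$$\bar g_k^2=\big(\mathrm E[X(R-\tfrac12)]\big)^2\le\bar V_k/4\le ML^2/4 . \tag{9}$$

For a profile constant on classes, $G(\boldsymbol w)=\langle\boldsymbol w,\bar{\boldsymbol w}\rangle$ with $\bar w_k=\bar g_k/\bar V_k$. The proofs of Proposition 2 and Corollary 1 therefore apply to class profiles, with $\bar{\boldsymbol w}$ in place of $\boldsymbol w^\star$.

**Proof of Proposition 3.** We use the inequality of Hoeffding (1963): the average of $N$ independent mean-zero variables, each in an interval of length $r$, exceeds $z>0$ with probability at most $e^{-2Nz^2/r^2}$.

A class with $\bar V_k=0$ is almost surely not executed. For every other class define

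$$Y_k=\frac{\bar g_k^2}{\bar V_k}\,S_k-\bar g_kT_k ,$$

which has mean zero. Since $0\le S_k\le ML^2$ and $|T_k|\le ML$, Eq. (9) places $Y_k$ in an interval of length at most $\frac54M^{3/2}L^2$. As $(5/4)^2<2$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, every sample average $\hat Y_k$ is at most

$$z=M^{3/2}L^2\sqrt{\log(K/\delta)/N}.$$

On this event, each $k\in\mathcal K$ satisfies

$$\frac{\bar g_k^2}{\bar V_k}-\hat w_k\bar g_k=\frac{\hat Y_k}{\hat V_k}\le\frac z\epsilon .$$

Summing over $\mathcal K$ and multiplying by $c$ gives Eq. (5). □

**Comparison with the source.** The source assumes $N\ge8M^2L^4\epsilon^{-2}\log(4K/\delta)$ and has, in place of $z/\epsilon$, the error

$$\frac{M^2L^2}{2\epsilon}\Big(1+\frac{ML^2}{\epsilon}\Big)\sqrt{\frac{2\log(4K/\delta)}{N}} .$$

If $\mathcal K$ is nonempty, then $\epsilon\le ML^2$, and this error is at least $\sqrt{2M}$ times ours.

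## F Limitations

As in the source, the results concern the exact reweighting in Eq. (2), which a parameter update only approximates. Proposition 2 optimizes the first-order reward, and applying Proposition 1 to its maximizer requires the stated bound on the step. Corollary 1 uses population weights. Proposition 3 uses independent rollouts of one policy and a fixed baseline, as the source's proof does, so it does not cover a baseline fitted on the same batch. We make no claim about the source's experiments.
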